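# The Price of a Function: Sharp Sample Sizes for Selecting Functional Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many instances are needed to select $s$ relevant functions out of $p$ in the linear model behind the FuSSO, for Gaussian covariates and small or zero noise. With real covariates and no noise, $s+1$ instances suffice. With functions the answer is $sm^*$, where $m^*$ is the first index at which the product of the semi-axes of the smoothness class, each floored at the noise level, falls below $s/p$. Below this threshold no positive fraction of the support can be found. Above it almost all of the support can be found, and under mild further conditions all of it. Without noise, the threshold has order $s\log(p/s)/\log\log(p/s)$ for Sobolev classes and $s\sqrt{\log(p/s)}$ for analytic ones. For Sobolev classes we also find the larger sample size at which a design identifies every support at once.

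## 1 Introduction

In many functional data-sets, covariates are plentiful and instances are scarce. The imaging study of Oliva et al. [1] has some 25,000 functions per subject and 89 subjects. For such data they proposed the FuSSO, a Group-LASSO on estimated projection coefficients, and gave sufficient conditions for its sparsistency. We ask how few instances could suffice for any method.

For real covariates, the information-theoretic cost of a large $p$ is due to noise. If the responses are exact, then $N=s+1$ Gaussian instances determine any given $s$-sparse vector, and $N=2s$ determine all of them [2, 3]. Neither rule survives for functions. A single irrelevant function has infinitely many coefficients, so it can reproduce any $N$ responses exactly. It can be dismissed only because the regressing function that it would need is too rough. Hence smoothness should set a price for selection even when nothing is noisy.

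We compute this price. Write $L=\log(p/s)$. Suppose that the covariates have Fourier variances of order $k^{-2\alpha}$ and that the regressing functions have Sobolev smoothness $\gamma$. Let each covariate be seen at $n$ grid points with noise variance $\sigma_\xi^2$, and let the response have noise variance $\sigma^2$. Then the critical sample size is

$$
N^*\sim\frac{2sL}{\log\min\{\,s/\sigma^2,\ \ n/\sigma_\xi^2,\ \ n^{2\alpha},\ \ L^{2(\alpha+\gamma)}\,\}}\tag{1}
$$

whenever the minimum diverges. The four terms come from response noise, grid noise, aliasing and infinite dimension. Better measurement cannot remove the last one.

We make two contributions. Theorem 1 gives an all-or-nothing threshold, with its exact constant, for any covariance spectrum of infinite rank and any smoothness ellipsoid. It allows correlated covariates, and (1) is a special case. Theorem 2 gives the functional form of the $2s$ rule. With $r=\alpha+\gamma$, identifying all signals costs a further factor of $2$ up to $s=L^{r}$, a larger factor beyond that, and order $s^{1+1/(2r)}$ instances once $s\ge L^{2r}$.

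## 2 Related Work

Sufficient conditions for selecting functional or infinite-dimensional groups appear in [1, 4, 5]. Roche [6] observed that restricted eigenvalue conditions fail in infinite dimension. Guo, Li and Hsing [7] avoid them with a functional elastic net, whose guarantee requires $N\gtrsim s\log(p-s)+s^2$. Wu, Luo and Zhang [8] prove consistency, with $s\log p=o(N)$, of a criterion that adds a log-determinant to $\log\binom ps$. Our thresholds are $o(s\log p)$, below the range of these results. Yan and Yao [9] give minimax prediction rates for one discretely observed covariate, where there is nothing to select.

The closest work concerns real covariates with binary coefficients. Following Gamarnik and Zadik [10], Reeves, Xu and Zadik [11] found an all-or-nothing transition at $2sL/\log(1+s/\sigma^2)$, for $s\le p^{1/2-\delta}$ and large $s/\sigma^2$. This matches the first term of (1). In their model the support determines the signal. In ours an infinite-dimensional parameter remains unknown, and this produces the last term.

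We borrow two devices. Our converse compares the truth with a posterior sample, as in the planting arguments of [12]. Our final cleaning step, debiasing on a fresh sample, follows Ndaoud and Tsybakov [13].

Lastly, Theorem 2 concerns random sections of a union of products of ellipsoids. Hinrichs et al. [14] treat a single ellipsoid, and our Lemma 4 adapts their use of Gordon's inequality. Gaps between guarantees for each signal and for all signals are known for real covariates with noise or inexact sparsity [15, 16]. Here such a gap occurs with exact sparsity and no noise.

## 3 Model

Consider first $p$ groups of $d$ real Gaussian covariates, without noise. A wrong set of $s$ groups spans a subspace of dimension $sd$, which almost surely misses the response vector once $N>sd$. For functions this subspace is all of $\mathbb R^N$, so we will measure volume instead of dimension.

As in [1], let

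$$
Y_i=\sum_{j=1}^p\langle f^{(i)}_j,g_j\rangle+\epsilon_i,\qquad 
y^{(i)}_j=\big(f^{(i)}_j(t/n)\big)_{t=1}^n+\xi^{(i)}_j,\qquad i\le N,
$$

with independent noises $\epsilon_i\sim\mathcal N(0,\sigma^2)$ and $\xi_j^{(i)}\sim\mathcal N(0,\sigma_\xi^2I_n)$. One observes the $Y_i$ and the $y_j^{(i)}$. Either variance may be zero, and $n=\infty$ means that $y_j^{(i)}=f_j^{(i)}$.

Let $\{\varphi_k\}$ be the trigonometric basis. Each $g_j$ lies in

$$
\Theta=\Big\{\sum_k\beta_k\varphi_k:\ \sum_kc_k^2\beta_k^2\le Q\Big\},\qquad 0<c_k\to\infty .
$$

The Sobolev case is $c_k\asymp k^\gamma$. We write $\Theta=\{J\theta:\|\theta\|\le1\}$, where $J\theta=\sqrt Q\sum_k\theta_k\varphi_k/c_k$.

Fix a continuous covariance kernel $\Gamma$ of infinite rank. Let $f\sim\mathcal N(0,\Gamma)$ be a reference function, with observation $y$ as above. Define the quadratic forms

$$
q(\theta)=\operatorname{Var}\langle f,J\theta\rangle,\qquad v(\theta)=\operatorname{Var}\big(\langle f,J\theta\rangle\mid y\big).
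$$

Let $a_1^2\ge a_2^2\ge\dots$ be the positive eigenvalues of $q$. The $a_k$ are the semi-axes of $\Theta$ in the prediction norm, and they tend to zero. The noise level per relevant function is $\tau$, where

$$
\tau^2=\sigma^2/s+\tau_n^2,\qquad \tau_n^2=\max_{\|\theta\|\le1}v(\theta).
$$

Put $b_k=\max(a_k,\tau)$ and

$$
u(m)=\Big(\frac ps\,b_1b_2\cdots b_m\Big)^{1/m},\qquad m^*=\min\{m\ge1:u(m)\le1\},\qquad N^*=sm^*.\tag{2}
$$

Informally, when $N=sm$, one support can explain a fraction of about $(b_1\cdots b_m)^s$ of all response vectors. There are about $(p/s)^s$ supports, so wrong explanations should disappear when $u(m)$ drops below one.

**Extensions.** The proof of Theorem 1 uses no special property of the interval, the basis or the grid. It applies equally to functions on a sphere observed at any common set of points.

## 4 Theory

We show that best-subset least squares succeeds when $u(m)$ is small, and that every method fails when $u(m)$ is large. We then turn to designs that must work for all signals.

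### 4.1 Assumptions

Fix $0<\rho<a_1$. Let $\mathcal G$ be the set of $g\in\Theta^p$ whose support $S$ has size $s<p$ and which satisfy $\langle g_j,\Gamma g_j\rangle\ge\rho^2$ for $j\in S$.

Instances are i.i.d. The functions $f_1,\dots,f_p$ are centered and jointly Gaussian, with continuous covariances. For a fixed $\kappa\in(0,1]$,

$$
\kappa\sum_j\langle h_j,\Gamma h_j\rangle\ \le\ \operatorname{Var}\sum_j\langle f_j,h_j\rangle\ \le\ \kappa^{-1}\sum_j\langle h_j,\Gamma h_j\rangle .\tag{3}
$$

The left inequality is assumed for all $h\in L_2^p$, and the right one for $h$ with at most $2s$ nonzero components. For example, the cross-covariances may be $\varrho^{|j-j'|}\Gamma$ with any fixed $|\varrho|<1$. The *independent case* means that the $f_j$ are i.i.d. $\mathcal N(0,\Gamma)$.

Estimators may use $s,\rho,\Theta,\Gamma$, the noise levels and the law of the covariates. Constants $C,c>0$ depend only on $\Gamma,\Theta,\rho,\kappa$ and may change from line to line. We set $c_0=(1-\rho/a_1)/6$. In limits, $p,s,n,\sigma,\sigma_\xi$ may all vary, and $\varepsilon\in(0,1)$ is fixed.

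### 4.2 Sparsistency

The fraction of the support that can be recovered is

$$
F_N=\sup_{\hat S:\ |\hat S|\le s}\ \inf_{g\in\mathcal G}\ \mathbb E|\hat S\cap S|/s .
$$

It is nondecreasing in $N$.

**Theorem 1.** *Suppose that $p/s\to\infty$ and $\tau\to0$.*

*(a) If $N\le(1-\varepsilon)N^*$, then $F_N\to0$.*

*(b) If $N\ge(1+\varepsilon)N^*$, then $F_N\to1$.*

*(c) Suppose also that $\log p=O(L)$, and that either $s\tau_n^2\to0$ or we are in the independent case. If $N\ge(1+\varepsilon)N^*$, then some estimator has $\inf_{g\in\mathcal G}\mathbb P(\hat S=S)\to1$.*

The condition $\tau\to0$ covers noiseless data. In the setting of (1) it also covers fixed noise variances with $s,n\to\infty$.

#### 4.2.1 Lemmata

The lemmas are proved in the Supplemental Materials. The first one supplies coordinates. For an array $x=(x_{jk})$, we call $x_j$ its $j$th block.

**Lemma 1.** *There are numbers $d_1\ge d_2\ge\dots\ge0$ with $a_k^2-\tau_n^2\le d_k^2\le a_k^2$ and, for those $k$ with $d_k>0$, orthonormal vectors $e_k$ and linear statistics $w_k(y)$, such that the $w_k(y)$ are i.i.d. $\mathcal N(0,1)$ and*

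$$
\mathbb E[\langle f,J\theta\rangle\mid y]=\sum_kd_k\langle\theta,e_k\rangle w_k(y),\qquad q(\theta)=\sum_kd_k^2\langle\theta,e_k\rangle^2+v(\theta).
$$

*Put $w_{jk}=w_k(y_j)$. Then $\operatorname{Var}\langle w,x\rangle\ge\kappa\|x\|^2$ for all $x$, and $\operatorname{Var}\langle w,x\rangle\le\|x\|^2/\kappa$ if $x$ has at most $2s$ nonzero blocks. If $g_j=J\theta_j$ and $x^*_{jk}=d_k\langle\theta_j,e_k\rangle$, then each instance satisfies*

$$
Y=\langle w,x^*\rangle+\zeta+\epsilon,\qquad\operatorname{Var}\zeta\le s\tau_n^2/\kappa .
$$

*In the independent case, $\zeta$ is independent of $w$.*

**Lemma 2.** *Let $(R_i,V_i)_{i\le N}$ be i.i.d. centered jointly Gaussian pairs. Suppose that $R_i$ is real with variance $\omega^2>0$, and that $V_i$ is Hilbert-valued with covariance of norm at most $\chi^2$ and trace at most $N\chi^2$. Let $V$ have rows $V_i$. Then*

$$
\mathbb P\big(\exists z:\ \|z\|\le1,\ \|R+Vz\|\le\chi\sqrt N\big)\le(C\chi/\omega)^N .
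$$

**Lemma 3.** *Let $B$ have $d\le N$ independent Gaussian columns, with arbitrary means and covariances $\lambda_i^2I_N$, $\lambda_i>0$. With probability at least $1-e^{-N}$,*

$$
\det(B^TB)^{1/2}\ge C^{-N}N^{d/2}\textstyle\prod_i\lambda_i .
$$

#### 4.2.2 Proof of Theorem 1

**Proposition 1.** *If $N=sm$, then $F_N\ge1-Cu(m)^2-2e^{-N}$.*

*Proof.* Write $u=u(m)$ and $\delta=b_m$, so that $\tau\le\delta\le u$. We may assume $u\le\rho/2$. Let $M=\#\{k:d_k>\delta\}$, which is less than $m$, and let

$$
E=\Big\{x\in\mathbb R^M:\sum_kx_k^2/d_k^2\le1\Big\}.
$$

Let $W$ be the matrix of the $w^{(i)}_{jk}$ with $k\le M$. Define $\hat x$ to minimize $\|Y-Wx\|$ over $x\in E^p$ with at most $s$ nonzero blocks, and let $\hat S$ be its support.

Let $x^\circ$ be $x^*$ truncated to $k\le M$. It is feasible, and truncation changes each block by at most $\delta$. By Lemma 1, $Y=Wx^\circ+\eta$, where the $\eta_i$ are i.i.d. centered Gaussian with variance at most $Cs\delta^2$. So with probability at least $1-e^{-N}$,

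$$
\|W(\hat x-x^\circ)\|\le2\|\eta\|\le C\delta\sqrt{sN}.\tag{4}
$$

Since $E$ contains the ball of radius $\delta$, a volume comparison gives a $\delta$-net of $E$ of size at most

$$
\prod_{k\le M}(3d_k/\delta)\le3^m\prod_{k\le m}(b_k/\delta).
$$

Consider pairs $(T,x)$, where $|T|=s$ and $x$ has net points on $T$ and zeros elsewhere. As $\binom ps\le(ep/s)^s$, there are at most $(3eu/\delta)^N$ pairs.

Suppose that (4) holds and that $\|\hat x-x^\circ\|>2t\sqrt s$, where $t\ge\delta$. Then some pair has $\hat S\subseteq T$, $\|\hat x-x\|\le\delta\sqrt s$ and $\|x-x^\circ\|\ge t\sqrt s$. For that pair the event of Lemma 2 occurs, with

$$
R=W(x-x^\circ),\qquad V=\delta\sqrt s\,W_T,\qquad\chi=C\delta\sqrt s,\qquad\omega\ge t\sqrt{\kappa s}.
$$

A union bound gives probability at most $(3eu/\delta)^N(C\delta/t)^N$. Taking $t$ to be a large multiple of $u$,

$$
\mathbb P\big(\|\hat x-x^\circ\|\le Cu\sqrt s\big)\ge1-2e^{-N}.\tag{5}
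$$

For $j\in S$ we have $\|x_j^\circ\|^2\ge\rho^2-\tau_n^2-\delta^2\ge\rho^2/2$. Hence $|S\setminus\hat S|\le Cu^2s$ on the event in (5). ∎

**Proposition 2.** *There is a constant $C$ such that, if $N=sm$, $\tau\le1$ and $u(m)\ge C$, then $F_N^2\le Cm/L+4e^{-N}$.*

*Proof.* Write $u=u(m)$. We choose a prior, reveal extra information, and show that a posterior sample of the support barely meets $S$.

*The prior.* Let $\theta',\theta''$ be unit vectors maximizing $q$ and $v$ respectively. Put $\theta^\circ=(1-3c_0)\theta'\pm2c_0\theta''$. By the parallelogram law, the sign can be chosen so that $v(\theta^\circ)\ge4c_0^2\tau_n^2$. By the triangle inequality, every $\theta$ within $c_0$ of $\theta^\circ$ satisfies

$$
\|\theta\|\le1,\qquad q(\theta)\ge\rho^2,\qquad v(\theta)\ge c_0^2\tau_n^2 .
$$

Now let $M=\#\{k\le m:d_k>\tau\}$. Draw $S$ uniformly. For $j\in S$, let $\theta_j=\theta^\circ+\sum_{k\le M}z_{jk}e_k$, with the $z_{jk}$ i.i.d. uniform on $[-c_0/\sqrt m,c_0/\sqrt m]$. This prior lives on $\mathcal G$.

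*The extra information.* By the left side of (3), we may write $f_j=\sqrt\kappa f_j'+f_j''$, where the $f_j'$ are i.i.d. $\mathcal N(0,\Gamma)$ and $f''$ is an independent Gaussian process. Split the grid noise as $\xi_j=\sqrt\kappa\,\xi_j'+\sqrt{1-\kappa}\,\xi_j''$ using independent copies. Let $y_j'$ be the observation formed from $(f_j',\xi_j')$.

Reveal $\mathcal A=(y',f'',\xi'')$ for all instances. This determines every $y_j^{(i)}$. Given $\mathcal A$, $S=T$ and $z$,

$$
Y\sim\mathcal N(\mu_T+B_Tz,\ \omega^2I_N),\qquad
\omega^2=\sigma^2+\kappa\sum_{j\in T}v(\theta_j)\in[\kappa c_0^2s\tau^2,\ s\tau^2].
$$

Here $\mu_T$ and the $N\times sM$ matrix $B_T$ are functions of $\mathcal A$. Given $f''$, the columns of $B_T$ are independent and Gaussian, and column $(j,k)$ has covariance $\kappa d_k^2I_N$. Call $T$ *good* if $B_T$ satisfies the bound of Lemma 3.

Let $h_T$ be the density of $Y$ given $\mathcal A$ and $S=T$. It exists even when $\tau=0$, because then $M=m$ and $B_T$ is square and almost surely invertible. We need three estimates.

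*First estimate.* If $\tau>0$, bound $\omega$ by the ends of its range and integrate $z$ over all of $\mathbb R^{sM}$. This gives

$$
h_T\le\Big(\frac{\sqrt m}{2c_0}\Big)^{sM}\frac{(2\pi s\tau^2)^{sM/2}}{(2\pi\kappa c_0^2s\tau^2)^{N/2}}\ \det(B_T^TB_T)^{-1/2}.
$$

If $\tau=0$, the same bound holds without the middle factor. Lemma 1 gives $\max(d_k,\tau)\ge b_k/\sqrt2$. So for good $T$,

$$
h_T\le C^Ns^{-N/2}(b_1\cdots b_m)^{-s}=C^Ns^{-N/2}u^{-N}e^{sL}.\tag{6}
$$

*Second estimate.* Condition on $S$, and let $|T\setminus S|=\ell\ge1$. The $y_j'$ with $j\in T\setminus S$ are independent of $Y$ and the rest of $\mathcal A$, taken jointly. Averaging $h_T$ over them gives a mixture of spherical Gaussian densities, each with variance at least $\kappa\sum_{j\in T\setminus S}q(\theta_j)$. Hence

$$
\mathbb E[h_T(Y)\mid S]\le(2\pi\kappa\rho^2\ell)^{-N/2}.\tag{7}
$$

*Third estimate.* Let $H=\sum_Th_T$, so that $H/\binom ps$ is the density of $Y$ given $\mathcal A$. Given $g$, the $Y_i$ are i.i.d. centered Gaussian with variance at most $Cs$. So with probability at least $1-e^{-N}$, $Y$ lies in a fixed ball of volume $(C\sqrt s)^N$. The part of this ball where the density is below $e^{-N}(C\sqrt s)^{-N}$ has probability at most $e^{-N}$. Since $\binom ps\ge e^{sL}$, with probability at least $1-2e^{-N}$,

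$$
H(Y)\ge C^{-N}s^{-N/2}e^{sL}.\tag{8}
$$

*The posterior sample.* Given $(\mathcal A,Y)$, draw $S'=T$ with probability $h_T(Y)/H(Y)$, independently of $S$. The pair $(S',\mathcal A)$ has the law of $(S,\mathcal A)$, so $S'$ is good with probability at least $1-e^{-N}$.

The number of sets $T$ with $|T\setminus S|=\ell$ is $\binom s\ell\binom{p-s}\ell\le(2e)^se^{\ell L}$. Put $x=\ell/s$ and $\Lambda=L/m$. By (6) and (7), the probability that $|S'\setminus S|=\ell$, that $S'$ is good, and that (8) holds is at most

$$
\exp\Big(N\Big[C_1+\min\big\{x\Lambda-\log u,\ \ \tfrac12\log(1/x)-(1-x)\Lambda\big\}\Big]\Big)
$$

for a constant $C_1>0$. Let $C_2=C_1+3$ and suppose that $\log u\ge C_2$. We may assume that $\Lambda$ exceeds a large constant, since otherwise the claim is trivial.

For $x\le1/\Lambda$, the first expression in the minimum makes the bracket at most $-2$. The second expression is convex in $x$. It makes the bracket at most $-2$ at $x=1/\Lambda$ and at $x=1-C_2/\Lambda$, and therefore between them. Summing over $\ell$ and using $(s+1)e^{-2N}\le e^{-N}$,

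$$
\mathbb E|S\cap S'|/s\le C_2/\Lambda+4e^{-N}.
$$

Lastly, let $\pi_j=\mathbb P(j\in S\mid\mathcal A,Y)$. For any estimator with $|\hat S|\le s$, Cauchy–Schwarz gives

$$
\mathbb E|\hat S\cap S|=\mathbb E\sum_{j\in\hat S}\pi_j\le\Big(s\,\mathbb E\sum_j\pi_j^2\Big)^{1/2}=\big(s\,\mathbb E|S\cap S'|\big)^{1/2}.\qquad∎
$$

*Proof of parts (a) and (b).* Let $\Psi(m)=\sum_{k\le m}\log(1/b_k)$. Then $\Psi(m)/m$ is nondecreasing, and

$$
\log u(m)=\frac{L-\Psi(m)}m,\qquad\Psi(m^*-1)<L\le\Psi(m^*).
$$

Every $a_k$ is positive and $L\to\infty$, so $m^*\to\infty$. Since $\tau\to0$ and $a_k\to0$, we get $\Psi(m^*-1)/(m^*-1)\to\infty$. Hence $L/m^*\to\infty$.

For (a), take $m=\lceil(1-\varepsilon)m^*\rceil$. Eventually $\Psi(m)\le(1-\varepsilon/2)L$. So $u(m)\to\infty$, and Proposition 2 applies.

For (b), take $m=\lceil(1+\varepsilon/3)m^*\rceil$. Then $\Psi(m)\ge(1+\varepsilon/3)L$, so

$$
u(m)\le e^{-\varepsilon L/(6m^*)}\to0,\tag{9}
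$$

and Proposition 1 applies. ∎

*Proof of part (c).* Compute $\hat x$ from $sm$ instances, with $m$ as in (b), and condition on these instances, assuming the event in (5). Eventually at least $N'=s\lfloor\varepsilon m^*/3\rfloor$ fresh instances remain.

Let $K=\#\{k:d_k>\rho/2\}$. It is bounded, and eventually $K\le M$. For $j\in S$,

$$
\sum_{k\le K}(x^*_{jk})^2\ge\rho^2-\tau_n^2-\rho^2/4\ge\rho^2/2 .
$$

By Lemma 1, the functional $\langle w,x\rangle\mapsto x_{jk}$ has norm at most $\kappa^{-1/2}$. So the closed span of $w$ contains a statistic $w^*_{jk}$, of variance at most $1/\kappa$, with $\mathbb E[w^*_{jk}\langle w,x\rangle]=x_{jk}$ for all $x$.

On the fresh instances put $\Delta_i=Y_i-\langle w^{(i)},\hat x\rangle$, which has variance at most $Cu^2s$. For $k\le K$, let

$$
\tilde x_{jk}=\hat x_{jk}+\frac1{N'}\sum_iw^{*(i)}_{jk}\Delta_i .
$$

Its mean is $x^*_{jk}+\mathbb E[w^*_{jk}\zeta]$. The last term vanishes in the independent case, and is at most $\sqrt s\,\tau_n/\kappa$ in absolute value in general.

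The summands are products of Gaussians. By Bernstein's inequality, with probability at least $1-1/p$ all $pK$ deviations from the mean are at most

$$
Cu\sqrt s\Big(\sqrt{\frac{\log p}{N'}}+\frac{\log p}{N'}\Big)=O\Big(u\,\frac L{m^*}\Big).
$$

This tends to zero by (9). Hence $\{j:\|\tilde x_j\|>\rho/3\}=S$ with probability tending to one, uniformly over $\mathcal G$. ∎

### 4.3 Identifiability

Now take the independent case with $\sigma=0$ and $n=\infty$. Call the $Np$ observed functions *identifying* if any two members of $\mathcal G$ that give the same responses have the same support. Any fixed-design guarantee of exact selection over all of $\mathcal G$ requires this property.

Assume that $a_k\asymp k^{-r}$ with $r>1/2$. By (11) below, $N^*\sim sL/(r\log L)$.

**Theorem 2.** *Let $p/s\to\infty$, and let $I_N$ be the probability that the design is identifying.*

*(a) Suppose that $\log s/\log L\to\nu\in[0,2r)$, and put*

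$$
N^\circ=\max\Big\{2,\ \frac{2r}{2r-\nu}\Big\}\,\frac{sL}{r\log L}.
$$

*Then $I_N\to1$ if $N\ge(1+\varepsilon)N^\circ$, and $I_N\to0$ if $N\le(1-\varepsilon)N^\circ$.*

*(b) Suppose that $s\ge L^{2r}$. There is a constant $C$ such that $I_N\to1$ if $N\ge Cs^{1+1/(2r)}$, and $I_N\to0$ if $N\le s^{1+1/(2r)}/C$.*

#### 4.3.1 Lemmata

Here $d_k=a_k$, and the columns $w_{jk}\in\mathbb R^N$ of the untruncated matrix $W$ are i.i.d. standard Gaussian vectors.

**Lemma 4.** *Fix $T$ with $s/2\le|T|\le2s\le N$. With probability at least $1-e^{-2N}$, every vector of norm at most*

$$
R_N=c\sqrt{sN}\,(N/s)^{-r}
$$

*equals $\sum_{j\in T}\sum_{l\ge2}z_{jl}w_{jl}$ for some $z$ with $\sum_{l\ge2}z_{jl}^2/a_l^2\le c_0^2$ for all $j\in T$.*

**Lemma 5.** *Take $k\le N$ groups of $P$ independent standard Gaussian vectors in $\mathbb R^N$, where $N/k+\log k=o(\log P)$. Let $A$ be a Borel subset of the ball of radius $C\sqrt N$, with standard Gaussian measure at least $P^{-(1-\varepsilon)k}$. With probability tending to one, uniformly in $A$, one can pick a vector from each group so that their sum lies in $\sqrt k\,A$.*

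#### 4.3.2 Proof of Theorem 2

As $I_N$ is nondecreasing, we take $N$ at the stated boundaries, up to rounding. Then $N/s\to\infty$. Let $E=\{x:\sum_kx_k^2/a_k^2\le1\}$. The members of $\mathcal G$ correspond to arrays with $s$ nonzero blocks, each in $E$ and of norm at least $\rho$.

*Sufficiency.* Suppose that two signals with $|S\setminus S'|=\ell\ge1$ give equal responses, and let $x$ be half their difference. Its blocks lie in $E$ and vanish outside a set $T$ of size $s+\ell$. Also $Wx=0$ and $\|x\|\ge\rho\sqrt{\ell/2}$.

Let $m=\lceil N/s\rceil$ and $\delta=a_m$. The first $m$ coordinates of $E$ have a $\delta$-net of size at most $\prod_{k\le m}(3a_k/a_m)\le C^m$. Replace each block of $x$ on $T$ by a nearest net point, padded with zeros, and call the result $x'$. Then

$$
x-x'=2\sqrt s\,Dz,\qquad\|z\|\le1,
$$

where $D$ multiplies coordinate $(j,k)$ by $\min(a_k,\delta)$.

Since $\sum_{k>m}a_k^2\le Cm\delta^2$, Lemma 2 applies with $R=Wx'$, $V=2\sqrt s\,W_TD$ and $\chi=C\delta\sqrt s$. If $\delta\sqrt s\le\rho\sqrt\ell/6$, then $\omega=\|x'\|\ge\rho\sqrt\ell/3$. A union bound over $\ell$, $T$ and $x'$ gives

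$$
1-I_N\le\sum_{\ell=1}^se^{(s+\ell)L}\Big(C(N/s)^{-r}\sqrt{s/\ell}\Big)^N.\tag{10}
$$

If $\delta\sqrt s>\rho\sqrt\ell/6$ for some $\ell$, that term exceeds one for large $C$, so (10) still holds.

In case (a), write $N=A\,sL/(r\log L)$. The logarithm of the $\ell$th term, divided by $sL$, is

$$
1+\frac\ell s-A\Big(1-\frac{\log(s/\ell)}{2r\log L}\Big)+o(1),
$$

uniformly in $\ell$. This is at most $-\varepsilon/2+o(1)$. For $\ell\ge\varepsilon s/2$ use $A\ge2(1+\varepsilon)$, and for smaller $\ell$ use $A\ge(1+\varepsilon)2r/(2r-\nu)$. So the sum tends to zero.

In case (b), write $N=As^{1+1/(2r)}$, so that $N\ge AsL$. Each term is at most $(Ce^{2/A}A^{-r})^N$, and the sum tends to zero for large $A$.

*Necessity, by disjoint supports.* We use that a ball of radius $t\sqrt N$ with $t\le1$, centered within $C\sqrt N$ of the origin, has standard Gaussian measure at least $(ct)^N$.

In case (a), let $N=2(1-\varepsilon)sL/(r\log L)$. Form $k=2s$ groups of $P=\lfloor p/k\rfloor$ columns $w_{j1}$, so that $\log P\sim L$. The centered ball of radius $R_N/(\rho\sqrt k)$ has measure at least

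$$
\big(c(N/s)^{-r}\big)^N=P^{-(1-\varepsilon+o(1))k}.
$$

By Lemma 5 with $\varepsilon/2$, with probability tending to one there is a set $T$ of size $2s$ with $\|\rho\sum_{j\in T}w_{j1}\|\le R_N$.

This set depends only on first coordinates, so Lemma 4 applies to it conditionally. It gives $z$ such that the array with blocks $(\rho,z_j)$, $j\in T$, lies in the kernel of $W$. These blocks lie in $E$ and have norm at least $\rho$. Split $T$ in half and negate one half. The two resulting signals have disjoint supports and equal responses. This settles $\nu\le r$.

*Necessity, by one exchange.* In the remaining cases $s\to\infty$. Let $k=s-1$ and let $T\subseteq\{3,\dots,p\}$ have size $k$. Define two signals, with all other blocks zero, by

$$
x_1=x_2'=(\rho,0),\qquad x_j=(\rho+k^{-1/2},z_j),\quad x_j'=(\rho,0)\quad(j\in T).
$$

For $z$ as in Lemma 4 and large $s$, both are admissible. Put $\mu=\rho(w_{11}-w_{21})$. By Lemma 4, with probability tending to one we can arrange $Wx=Wx'$, provided that $T$ depends only on first coordinates and

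$$
\Big\|\mu+k^{-1/2}\sum_{j\in T}w_{j1}\Big\|\le R_N .
$$

In case (b), $R_N/\sqrt N$ is as large a constant as we wish, so a fixed $T$ works with probability tending to one.

In case (a) with $\nu>r$, we have $R_N/\sqrt N=L^{\nu/2-r+o(1)}$ and $N=(1-\varepsilon)sL/((r-\nu/2)\log L)$. Condition on $\mu$, which has norm at most $2\rho\sqrt N$ with probability tending to one. The ball of radius $R_N$ about $-\mu$ has measure at least $e^{-(1-\varepsilon+o(1))sL}$. Lemma 5 with $P=\lfloor(p-2)/k\rfloor$ provides $T$. ∎

## 5 Examples

### 5.1 Sobolev Functions

Suppose that $a_k\asymp k^{-r}$, $\tau\to0$ and $L\to\infty$. Then

$$
0\le m\log(1/b_m)-\Psi(m)\le\sum_{k\le m}\log(a_k/a_m)=O(m).
$$

Hence $L\sim m^*\log(1/b_{m^*})$. Eventually $1\le\log(1/b_{m^*})\le C\log m^*$, so $\log m^*\sim\log L$. Therefore

$$
N^*\sim\frac{sL}{\min\{r\log L,\ \log(1/\tau)\}}.\tag{11}
$$

Now let $c_k\asymp k^\gamma$, and let $\Gamma$ have eigenfunctions $\varphi_k$ with eigenvalues $\mu_k\asymp k^{-2\alpha}$, where $\alpha>1/2$. Then $r=\alpha+\gamma$.

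**Lemma 6.** *In this setting, if $n\ge\max(2,\sigma_\xi^2)$, then $\tau_n^2\asymp\sigma_\xi^2/n+n^{-2\alpha}$.*

Together with (11), this proves (1). In particular, for fixed $\sigma_\xi$, a grid of $L^{2r}$ points gives asymptotically the same $N^*$ as observing the functions exactly.

For comparison we adapt Wainwright's argument [17] to the FuSSO. Let $\tilde A_j$ have entries $n^{-1}\sum_t\varphi_k(t/n)y^{(i)}_{jt}$ for $k\le M_n<n$. The FuSSO minimizes

$$
\frac1{2N}\Big\|Y-\sum_j\tilde A_j\beta_j\Big\|^2+\lambda\sum_j\|\beta_j\| .
$$

**Proposition 3.** *In the independent case of this setting, let $\sigma_\xi$ be bounded, $p/s\to\infty$ and $N\le(2-\varepsilon)s\log p$. For any deterministic $M_n$ and $\lambda>0$, the probability that a FuSSO solution has support $S$ tends to zero.*

*Proof.* The row covariance of $\tilde A_j$ has top eigenvalue $\mu\ge\mu_1$. By Bessel's inequality on the grid, its trace is at most $\max_t\Gamma(t,t)+\sigma_\xi^2$. So (12) below gives $\|\tilde A_S\|^2\le(2-\varepsilon/2)\mu s\log p$ with probability tending to one.

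Let $N\lambda h$ be the unique residual of the problem restricted to $S$. A solution with support $S$ requires $\|\tilde A_j^Th\|=1$ on $S$, and $\|\tilde A_j^Th\|\le1$ off $S$. The first condition gives $\|h\|^2\ge s/\|\tilde A_S\|^2$. Off $S$ we have $\|\tilde A_j^Th\|^2\ge\mu\|h\|^2Z_j^2$, where the $Z_j$ are i.i.d. standard normal given $h$. The second condition then forces $\max_{j\notin S}Z_j^2\le(2-\varepsilon/2)\log p$, which has vanishing probability. ∎

Without noise and on a fine grid, the FuSSO therefore needs at least $(2r-o(1))\log L$ times the optimal number of instances.

### 5.2 Analytic Functions

Let $\tau=0$ and $\log(1/a_k)\sim ck^{\vartheta}$ with $\vartheta>0$. Then $\Psi(m)\sim cm^{1+\vartheta}/(1+\vartheta)$, so

$$
N^*\sim s\big((1+\vartheta)L/c\big)^{1/(1+\vartheta)} .
$$

Geometric decay on the circle has $\vartheta=1$ and gives $N^*\sim s\sqrt{2L/c}$. On the sphere, which is the domain of the imaging data in [1], geometric decay in the harmonic degree has $\vartheta=1/2$ and gives $N^*\asymp sL^{2/3}$.

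For $\vartheta=1$ the transition is very narrow. For fixed $t$, definition (2) gives $\limsup u(m^*+t)\le e^{-ct}$ and $\liminf u(m^*-1-t)\ge e^{ct}$. By Propositions 1 and 2, a bounded number of extra instances per relevant function takes the recoverable fraction from $o(1)$ to above $0.99$.

## 6 Conclusion

At low noise, the number of instances needed to select functional covariates is set by the volume of the smoothness ellipsoid. The rule $s+1$ becomes $sm^*$. For Sobolev classes the rule $2s$ becomes $2sm^*$ when $s$ is small, and becomes superlinear in $s$ when $s$ is large.

Our results assume Gaussian covariates and a fixed minimum signal. Our estimator searches over supports, and we do not know whether an efficient method can reach the threshold when $s$ grows.

## Supplemental Materials

We use two standard Gaussian facts [18, Ch. 3]. First, if $V$ has $N$ i.i.d. centered Gaussian rows with covariance $\Sigma$, then Chevet's inequality and concentration give

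$$
\mathbb P\big(\|V\|>\sqrt{N\|\Sigma\|}+\sqrt{\operatorname{tr}\Sigma}+t\sqrt{\|\Sigma\|}\big)\le e^{-t^2/2}.\tag{12}
$$

Second, let $G$ be a standard Gaussian matrix with $N$ rows, $h$ a standard Gaussian vector, and $Z$ a compact subset of the sphere of radius $b$. Gordon's inequality gives

$$
\mathbb E\min_{\|x\|=1}\max_{z\in Z}\langle x,Gz\rangle\ge\mathbb E\max_{z\in Z}\langle h,z\rangle-b\sqrt N.\tag{13}
$$

### Lemmata

**Proof of Lemma 1.** The map $\theta\mapsto\mathbb E[\langle f,J\theta\rangle\mid y]$ is compact from $\ell_2$ into the Gaussian Hilbert space spanned by $y$. Its singular value decomposition gives $d_k$, $e_k$ and $w_k$. The formula for $q$ is the variance decomposition. Since $0\le v(\theta)\le\tau_n^2\|\theta\|^2$, the min-max principle gives the bounds on $d_k$.

Point evaluations are mean-square limits of inner products, and the grid noises are independent. So (3) extends to sums of linear functionals of the pairs $(f_j,\xi_j)$, with $\langle h_j,\Gamma h_j\rangle$ replaced by the variance under the reference law. Apply this to $\langle w,x\rangle$ and to

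$$
\zeta=\sum_{j\in S}\Big(\langle f_j,g_j\rangle-\sum_kx^*_{jk}w_{jk}\Big),
$$

whose summands have reference variances $v(\theta_j)\le\tau_n^2$. In the independent case each summand is uncorrelated with all of $y_1,\dots,y_p$, so $\zeta$ is independent of $w$. ∎

**Proof of Lemma 2.** We may assume $\omega\ge2\chi$. Write $V_i=R_ih+V_i'$ with $h=\mathbb E[R_iV_i]/\omega^2$. Then $\|h\|\le\chi/\omega\le1/2$. Also $V'$ is independent of $R$, and its row covariance is dominated by that of $V$. Since

$$
R+Vz=(1+\langle h,z\rangle)R+V'z,
$$

the event implies $\|R\|\le2(\chi\sqrt N+\|V'\|)$. Bounding the density of $R$ by its maximum gives $\mathbb P(\|R\|\le t)\le(\sqrt e\,t/(\omega\sqrt N))^N$. By (12), $\mathbb E\|V'\|^N\le(C\chi\sqrt N)^N$. Condition on $V'$ and integrate. ∎

**Proof of Lemma 3.** Rescale so that all $\lambda_i=1$. Then $\det(B^TB)^{1/2}=\prod_iD_i$, where $D_i$ is the distance from column $i$ to the span of the earlier columns. Given those columns, $D_i$ is the norm of a shifted standard Gaussian vector in dimension $N-i+1$. By Anderson's inequality it stochastically dominates the unshifted norm, whose moment of order $-1/2$ is at most $C(N-i+1)^{-1/4}$. Since $N!/(N-d)!\ge(N/e)^d$,

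$$
\mathbb E\prod_iD_i^{-1/2}\le C^NN^{-d/4}.
$$

Markov's inequality finishes the proof. ∎

**Proof of Lemma 4.** Let $k=|T|$ and $M=\lceil32N/k\rceil$. Let $G_j$ have columns $w_{j2},\dots,w_{j,M+1}$. The attainable vectors include the compact convex set

$$
\Big\{\sum_{j\in T}G_jz_j:\ \|z_j\|\le c_0a_{M+1}\Big\},
$$

whose support function is $x\mapsto c_0a_{M+1}\sum_j\|G_j^Tx\|$. Apply (13) to a product of $k$ unit spheres:

$$
\mathbb E\min_{\|x\|=1}\sum_j\|G_j^Tx\|\ge k\sqrt{M/2}-\sqrt{kN}\ge3\sqrt{kN}.
$$

The minimum is a $\sqrt k$-Lipschitz function of the entries. So it is at least $\sqrt{kN}$ with probability at least $1-e^{-2N}$. The set then contains the ball of radius $c_0a_{M+1}\sqrt{kN}$, which is at least $R_N$ for small $c$. ∎

**Proof of Lemma 5.** Let $\pi$ be the measure of $A$, and let $Z$ count the successful choices, so that $\mathbb EZ=P^k\pi$. Let $t_i\pi^2$ be the probability that two choices sharing exactly $i$ vectors both succeed. Then $t_0=1$, and

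$$
\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\sum_{i=1}^k\binom kiP^{-i}t_i .
$$

If $i\ge(1-\varepsilon/2)k$, then $t_i\le1/\pi\le P^{(1-\varepsilon/2)i}$.

Otherwise the two normalized sums are standard Gaussian vectors with correlation $x=i/k<1-\varepsilon/2$. At $(y,y')\in A^2$, their joint density divided by the product of the marginals is

$$
(1-x^2)^{-N/2}\exp\frac{2x\langle y,y'\rangle-x^2(\|y\|^2+\|y'\|^2)}{2(1-x^2)}\le e^{C_\varepsilon xN}.
$$

Since $N/k=o(\log P)$, eventually $t_i\le P^{(1-\varepsilon/2)i}$ here too. The variance ratio is therefore at most $\sum_{i\ge1}(kP^{-\varepsilon/2})^i\to0$, and Chebyshev's inequality applies. ∎

**Proof of Lemma 6.** Let $\langle\cdot,\cdot\rangle_n$ be the averaged inner product on the grid. The functions $\varphi_1,\dots,\varphi_{n-1}$ are orthonormal for it [19, Lemma 1.7]. For $g=\sum_k\beta_k\varphi_k\in\Theta$, put $\bar g=\sum_{k<n}\beta_k\varphi_k$ and estimate $\langle f,g\rangle$ by $\langle y,\bar g\rangle_n$. The mean squared error is

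$$
\frac{\sigma_\xi^2\|\bar g\|^2}n+\sum_{l\ge n}\mu_l\big(\langle\varphi_l,\bar g\rangle_n-\beta_l\big)^2 .
$$

By the discrete Parseval identity, the sum of $\langle\varphi_l,\bar g\rangle_n^2$ over any $n$ consecutive indices is at most $2\|\bar g\|^2\le C$. So the series is at most $C\sum_{t\ge1}(tn)^{-2\alpha}\le Cn^{-2\alpha}$. This proves the upper bound.

For the lower bound take $g=\sqrt Q\varphi_1/c_1$, and reveal every coefficient of $f$ except those of $\varphi_1$ and $\varphi_{2n}$. On the grid $\varphi_{2n}\equiv\sqrt2$. The data therefore reduce to $\langle f,\varphi_1\rangle$ plus independent Gaussian noise of variance $t=2\mu_{2n}+\sigma_\xi^2/n$. The conditional variance of $\langle f,\varphi_1\rangle$ is then $\mu_1t/(\mu_1+t)\ge ct$. ∎
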